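\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Wn}{\underline{W}_n}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title{A Short Proof for Permutation Tests\\ at Nonparametric Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-sample permutation test can have the wrong size when the populations agree on a parameter
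and differ in other respects. Bertanha and Chung (2023) showed that studentization removes the
problem in large samples, even if the parameter is estimated at a nonparametric rate and the
sample sizes are random. This paper gives a short proof of their limit theorems, under the null
and under alternatives. An elementary induction shows that the law of each permuted sample is at
most a constant times the law of an \textit{iid} sample. This inequality disposes of both the
nonlinear part of the estimator and the estimated variance. One second moment then reduces the
linear part to a sum of independent terms, to which Lyapunov's theorem applies.
\end{abstract}

\section{Introduction}

Permutation tests are valued in empirical work because their size is exact when the two samples
come from the same distribution. The hypothesis of interest is often weaker. One may ask, for
instance, whether two regression functions agree at a point, while allowing the error variances
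to differ. Under such a hypothesis the size of the test need not be correct even in the limit
\citep{romano}.

\citet[henceforth BC]{bc} describe this failure for asymptotically linear estimators whose rate
may be slower than root-$n$. Their Theorem 2.1 finds the normal limits of the permutation and
sampling distributions, and their Theorem 2.2 shows that the limits agree after studentization.
This paper proves both theorems in their full generality by a shorter argument.

The argument rests on two facts. First, if $m$ of the $n$ pooled observations are drawn at
random, then every event is at most $n/(n-m+1)$ times as likely as it would be for an
\textit{iid} sample from the mixture of the two populations (Lemma \ref{lem:dom}). Errors that
vanish under \textit{iid} sampling therefore vanish in each permuted sample. Second, the permuted
group indicators in the linear part of the statistic can be replaced by independent coin flips.
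The error is bounded in one display, \eqref{eq:second}, in which the population means contribute
a nonpositive term and can be discarded. The data themselves are left as they are.

These facts make five components of BC's proof unnecessary:
(a) the contiguity theorem for hypergeometric and multinomial laws that underlies Lemma 5.3 of
\citet[henceforth CR]{cr};
(b) the construction of a second data set, its realignment with the first, and the nested
variance decomposition that compares them (BC, Section B.2.3);
(c) a central limit theorem with random weights and a law of large numbers for those weights
(BC, Lemma F.4 and Section B.2.4);
(d) the passage to almost surely convergent subsequences (BC, Lemmas F.2 and F.3); and
(e) CR's Slutsky theorem for randomization distributions.
Apart from elementary facts about convergence in distribution, the only result we use without
proof is Lyapunov's central limit theorem.

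\bigskip
\noindent\textit{Related Literature}
\medskip

Studentized permutation tests were developed by \citet{neuhaus} and \citet{janssen}; see
\citet{rrs} for a survey. CR treat general root-$n$ estimators, and the idea of transferring
negligible remainders from the mixture to the permuted sample is theirs. BC and \citet{fogarty}
build on CR's method. \citet{kim} study asymptotically linear statistics under non-uniform
permutations, but they take the expansion of the permuted statistic as an assumption.

The coupling of a random subset with independent coin flips is due to
\citet{hajek60,hajek61}, and the use of two independent permutations is due to
\citet{hoeffding}. The two devices are also combined, for a split into equal halves, in the proof
of Lemma A.5 of \citet{orders}. One could instead apply H\'ajek's finite-population limit theorem
conditionally on the data; see \citet{jp} for the conditional approach. That route needs a law of
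large numbers for the empirical variance of a triangular array and a Lindeberg condition that
holds in probability, and it still leaves the remainder to be handled. Averaging over the data,
as we do, avoids both verifications.

Lemma \ref{lem:dom} amounts to a bound on the ratio of hypergeometric to binomial probabilities.
The closest result we know is Theorem 2 of \citet{dsw}, which gives the same bound, and a sharper
one, when $m-1\le n/2$. That range excludes the larger sample of an unbalanced design. Boundedness
of the ratio in our setting could also be extracted from Stirling's formula. What we add is a
short induction that covers every $m$, and the resulting self-contained proof of BC's theorems.

Section \ref{sec:theory} states the assumptions and results, and Section \ref{sec:conc}
concludes. Complete proofs follow the references, in the supplement.

\section{Theory}\label{sec:theory}

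Let $P_1$ and $P_2$ be distributions on $\mathbb{R}^d$, and let
$\cP=\{\eta P_1+(1-\eta)P_2:0\le\eta\le1\}$. For a parameter $\theta:\cP\to\mathbb{R}$, the
hypothesis to be tested is $\theta(P_1)=\theta(P_2)$. When the pooled sample has size $n$, a
measurable function $\theta_{m,n}$ turns $m$ observations into an estimate of $\theta$. It need
not be symmetric in its arguments. Under $\PP_P$, $\E_P$ and $\V_P$, the variables
$V,V_1,V_2,\dots$ are \textit{iid} with law $P$.

\begin{assumption}\label{as:lin}
Consider a sequence $m=m_n$ with $m/n\to\gamma\in(0,1)$. There are functions
$\psi_n:\mathbb{R}^d\times\cP\to\mathbb{R}$ and $\xi:\cP\to\mathbb{R}$, a number $\zeta>0$, and a
non-increasing sequence $h=h_n$ with $nh\to\infty$, such that for every $\varepsilon>0$,
\begin{align}
&\sup_{P\in\cP}\PP_P\bigg\{\bigg|\sqrt{mh}\,\big(\theta_{m,n}(V_1,\dots,V_m)-\theta(P)\big)
 -\frac1{\sqrt m}\sum_{i=1}^m\psi_n(V_i,P)\bigg|>\varepsilon\bigg\}\to0,\label{eq:lin}\\
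&\E_P[\psi_n(V,P)]=0\quad\text{for all }P\in\cP,\label{eq:mean}\\
&\sup_{P\in\cP}\big|\V_P[\psi_n(V,P)]-\xi^2(P)\big|\to0,\label{eq:var}\\
&n^{-\zeta/2}\sup_{P\in\cP}
 \E_P\bigg|\frac{\psi_n(V,P)}{\V_P[\psi_n(V,P)]^{1/2}}\bigg|^{2+\zeta}\to0,\label{eq:lyap}\\
&\xi^2\Big(\frac mnP_1+\frac{n-m}nP_2\Big)\to\xi^2\big(\gamma P_1+(1-\gamma)P_2\big).
 \label{eq:cont}
\end{align}
\end{assumption}

This is BC's Assumption 2.1, less their bound on $\sup_P\E_{P_k}[\psi_n^2(V,P)]$, which the proof
below does not use. In kernel estimation $h$ is the bandwidth, and in parametric problems $h=1$.

Sample membership is recorded by a possibly random vector $\Wn=(W_1,\dots,W_n)\in\{1,2\}^n$.
Given $\Wn$, the observations $Z_1,\dots,Z_n$ are independent and $Z_i\sim P_{W_i}$. Sample $k$
consists of the $n_k$ observations with $W_i=k$, listed in order of $i$.

\begin{assumption}\label{as:samp}
For some $\lambda\in(0,1)$, $n_1/n\pto\lambda$. Assumption \ref{as:lin} holds, with the same
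$\psi_n$, $\xi$ and $h_n$, whenever $m/n$ tends to $\lambda$ or to $1-\lambda$.
\end{assumption}

Let $\widehat\theta_k$ be the value of $\theta_{n_k,n}$ on sample $k$, and put
\[
T_n=\sqrt{nh}\,\big(\widehat\theta_1-\widehat\theta_2\big).
\]
A statistic is set to zero wherever it is undefined, for example when a sample is empty. Let
$\mathbf{G}_n$ be the set of permutations of $\{1,\dots,n\}$. For any statistic $A_n$, write
$A_n^\pi$ for its value when each $Z_i$ is replaced by $Z_{\pi(i)}$ and $\Wn$ is held fixed. Its
permutation distribution is
\[
\widehat R_{A_n}(t)=\frac1{n!}\sum_{\pi\in\mathbf{G}_n}\ind\{A_n^\pi\le t\}.
\]

Assumption \ref{as:lin} concerns \textit{iid} data, and a permuted sample is generally not
\textit{iid}. The following finite-sample inequality connects the two. Write
$\Pb_n=(n_1/n)P_1+(n_2/n)P_2$.

\begin{lemma}\label{lem:dom}
Let $\Wn$ be nonrandom with $n_1,n_2\ge1$, and let $\pi$ be uniform on $\mathbf{G}_n$ and
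independent of the data. For any $1\le m\le n$, distinct indices $i_1,\dots,i_m$, and Borel set
$E$,
\[
\PP\big\{(Z_{\pi(i_1)},\dots,Z_{\pi(i_m)})\in E\big\}
\le\frac{n}{n-m+1}\,\PP_{\Pb_n}\big\{(V_1,\dots,V_m)\in E\big\}.
\]
\end{lemma}

To state the limit theorems, let $\Phi$ be the standard normal distribution function, and define
\[
\Pb=\lambda P_1+(1-\lambda)P_2,\qquad
\tau^2=\frac{\xi^2(\Pb)}{\lambda(1-\lambda)},\qquad
\sigma^2=\frac{\xi^2(P_1)}{\lambda}+\frac{\xi^2(P_2)}{1-\lambda}.
\]
We take $\tau>0$ throughout, and $\sigma>0$ when the statistic is studentized.\footnote{Both
conventions are implicit in BC, who divide by these quantities or their estimates. The degenerate
case has to be excluded. For the sample mean with $P_1=P_2=N(0,1)$, $h=n^{-1/2}$ and
$\xi^2_{m,n}\equiv h^{1/2}$, all assumptions of this section hold with $\xi=0$, yet
$\widehat R_{T_n}(0)\pto1/2$ and the studentized statistic tends to zero.}
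Neither theorem assumes the null hypothesis.

\begin{theorem}[BC, Theorem 2.1]\label{th:1}
If Assumptions \ref{as:lin} and \ref{as:samp} hold, then
\[
\sup_t\big|\widehat R_{T_n}(t)-\Phi(t/\tau)\big|\pto0
\qquad\text{and}\qquad
T_n-\sqrt{nh}\,\big(\theta(P_1)-\theta(P_2)\big)\dto N(0,\sigma^2).
\]
\end{theorem}

\begin{example}[Difference of Means]\label{ex:means}
Let $P_1$ and $P_2$ be distributions on the line with finite fourth moments and variances
$v_1,v_2>0$. Let $\theta$ be the mean and $\delta=\theta(P_1)-\theta(P_2)$. The sample mean
satisfies Assumption \ref{as:lin} with $h=1$ and $\psi_n(x,P)=x-\theta(P)$. Here
\[
\sigma^2=\frac{v_1}{\lambda}+\frac{v_2}{1-\lambda},\qquad
\tau^2=\frac{v_1}{1-\lambda}+\frac{v_2}{\lambda}+\delta^2.
\]
Under the null, the two limits agree only if $v_1=v_2$ or $\lambda=1/2$.
\end{example}

The discrepancy is removed by estimating the variance anew on each permuted data set. This calls
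for measurable estimators $\xi^2_{m,n}$ of $\xi^2$.

\begin{assumption}\label{as:var}
Whenever $m/n$ tends to $\lambda$ or to $1-\lambda$, and for every $\varepsilon>0$,
\[
\sup_{P\in\cP}\PP_P\big\{|\xi^2_{m,n}(V_1,\dots,V_m)-\xi^2(P)|>\varepsilon\big\}\to0.
\]
\end{assumption}

With $\widehat\xi_k^2$ the value of $\xi^2_{n_k,n}$ on sample $k$, define
\[
\widehat\sigma_n^2=\frac n{n_1}\widehat\xi_1^2+\frac n{n_2}\widehat\xi_2^2,
\qquad S_n=T_n/\widehat\sigma_n.
\]

\begin{theorem}[BC, Theorem 2.2]\label{th:2}
If Assumptions \ref{as:lin}--\ref{as:var} hold, then
\[
\sup_t\big|\widehat R_{S_n}(t)-\Phi(t)\big|\pto0
\qquad\text{and}\qquad
S_n-\frac{\sqrt{nh}\,\big(\theta(P_1)-\theta(P_2)\big)}{\widehat\sigma_n}\dto N(0,1).
\]
\end{theorem}

\noindent\textbf{Example \ref{ex:means} (continued).}
The sample variance satisfies Assumption \ref{as:var} by Chebyshev's inequality. Then $S_n$ is
Welch's statistic, whose permutation distribution was studied by \citet{janssen}.

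\medskip

For a level $\alpha\in(0,1)$, let $S_n^{(1)}\le\dots\le S_n^{(n!)}$ be the ordered values of
$S_n^\pi$, and set $k^-=\lfloor n!\,\alpha/2\rfloor$ and $k^+=n!-k^-$. The two-sided permutation
test $\phi_n$ equals $1$ when $S_n$ lies outside $[S_n^{(k^-)},S_n^{(k^+)}]$ and $0$ when $S_n$
lies in its interior. At the endpoints it may randomize in any way. Let $z=\Phi^{-1}(1-\alpha/2)$.

\begin{corollary}[BC, Corollary 2.1]\label{cor}
Under Assumptions \ref{as:lin}--\ref{as:var}, $\E[\phi_n]$ tends to $\alpha$ if
$\theta(P_1)=\theta(P_2)$, and to $1$ otherwise. Along alternatives contiguous to a null model
that satisfies these assumptions, $\E[\phi_n]-\PP\{|S_n|>z\}\to0$.
\end{corollary}

\section{Conclusion}\label{sec:conc}

BC's limit theorems follow from an inequality for urns, one second moment, and the central limit
theorem for independent summands. The rate of estimation plays no part in their proof once the
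statistic is linearized, and alternatives need no separate treatment. Since our assumptions are
implied by theirs, the proof covers their applications to conditional means, conditional
quantiles, regression discontinuities and density discontinuities.

\newpage
\appendix

\begin{center}
\Large Supplement to ``A Short Proof for Permutation Tests\\ at Nonparametric Rates''
\end{center}

\noindent\textit{Section \ref{sec:proofs} proves the results of Section \ref{sec:theory} in the
order in which they were stated. Section \ref{sec:aux} records two classical facts: Lyapunov's
theorem, and Hoeffding's criterion together with its proof.}

\section{Proofs of Theorems and Corollaries}\label{sec:proofs}

Write $p=n_1/n$ and $q=n_2/n$, so that $\Pb_n=pP_1+qP_2$.

\subsection{Proof of Lemma \ref{lem:dom} - Domination in Finite Samples}

For a word $w\in\{1,2\}^m$, let $P_w=P_{w_1}\times\dots\times P_{w_m}$. Given $\pi$, the vector
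$(Z_{\pi(i_1)},\dots,Z_{\pi(i_m)})$ has law $P_w$ with $w=(W_{\pi(i_1)},\dots,W_{\pi(i_m)})$. A
given word with $s$ ones and $t=m-s$ twos occurs with probability
\[
f(s,t)=\frac{[n_1]_s\,[n_2]_t}{[n]_{s+t}},\qquad\text{where }[a]_j=a(a-1)\cdots(a-j+1).
\]
The $m$-fold product of $\Pb_n$ is a mixture of the same laws $P_w$, with weights $p^sq^t$. It is
therefore enough to prove that
\begin{equation}\label{eq:urn}
f(s,t)\le\frac n{n-m+1}\,p^sq^t\qquad\text{whenever }s+t=m.
\end{equation}

Equality holds for $m=1$. Let $2\le m\le n$. Since $(s-1)+(t-1)=m-2$, either $s-1\ge p(m-2)$ or
$t-1\ge q(m-2)$, and by symmetry we may assume the former. Then $s\ge1$ and
$n_1-s+1\le p(n-m+2)$. By induction on $m$,
\[
f(s,t)=f(s-1,t)\,\frac{n_1-s+1}{n-m+1}
\le\frac{n\,p^{s-1}q^t}{n-m+2}\cdot\frac{p\,(n-m+2)}{n-m+1},
\]
which is \eqref{eq:urn}. \qed

\subsection{Proof of Theorem \ref{th:1} - Limits Without Studentization}

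Until Section \ref{sec:random}, $\Wn$ is nonrandom, $W_i=1$ exactly for $i\le n_1$, and
$p\to\lambda$. By \eqref{eq:var} and \eqref{eq:cont}, the variance $\V_P[\psi_n(V,P)]$ converges
along each of the choices $P=P_1$, $P=P_2$ and $P=\Pb_n$. The limits are $\xi^2(P_1)$,
$\xi^2(P_2)$ and $\xi^2(\Pb)$. Along the same three choices, \eqref{eq:lyap} then gives
\begin{equation}\label{eq:mom}
n^{-\zeta/2}\,\E_P|\psi_n(V,P)|^{2+\zeta}\to0.
\end{equation}

\subsubsection{Limit of the Sampling Distribution}

By \eqref{eq:lin}, \eqref{eq:mean}, \eqref{eq:mom} and Lyapunov's theorem (Lemma \ref{lem:lyap}),
\[
X_{k,n}=\sqrt{n_kh}\,\big(\widehat\theta_k-\theta(P_k)\big)\dto N\big(0,\xi^2(P_k)\big),
\qquad k=1,2.
\]
The two samples are independent, so
\[
T_n-\sqrt{nh}\,\big(\theta(P_1)-\theta(P_2)\big)=p^{-1/2}X_{1,n}-q^{-1/2}X_{2,n}
\dto N(0,\sigma^2).
\]

\subsubsection{Linearization of the Permuted Statistic}

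Let $U_1,\dots,U_n$ be \textit{iid} uniform on $(0,1)$ and independent of the data. The
permutation $\pi$ defined by $U_{\pi(1)}<\dots<U_{\pi(n)}$ is uniform on $\mathbf{G}_n$. Put
\[
I_i=\ind\{U_i\le U_{\pi(n_1)}\},\qquad Y_i=\psi_n(Z_i,\Pb_n).
\]
Thus $I_i=1$ exactly when $\pi$ places $Z_i$ in the first sample.

For $m=n_1$ and $m=n_2$, apply Lemma \ref{lem:dom} to the event in \eqref{eq:lin} with $P=\Pb_n$.
The factor $n/(n-m+1)$ is at most $1/\min(p,q)$, which is bounded. Hence the expansion at $\Pb_n$
holds on each permuted sample with an $o_p(1)$ remainder. When the two expansions are subtracted,
$\theta(\Pb_n)$ cancels, leaving
\begin{equation}\label{eq:perm}
T_n^\pi=\frac1{\sqrt n}\sum_{i=1}^n\Big(\frac{I_i}p-\frac{1-I_i}q\Big)Y_i+o_p(1)
=\frac1{pq\sqrt n}\sum_{i=1}^n(I_i-p)Y_i+o_p(1).
\end{equation}

The $Y_i$ are independent, and the average of the laws of $Z_1,\dots,Z_n$ is exactly $\Pb_n$. With
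$\mu_i=\E[Y_i]$ and $s_n^2=\V_{\Pb_n}[\psi_n(V,\Pb_n)]\to\xi^2(\Pb)$, it follows from
\eqref{eq:mean} and \eqref{eq:mom} that
\begin{equation}\label{eq:Y}
\sum_{i=1}^n\mu_i=0,\qquad
\sum_{i=1}^n\E[Y_i^2]=ns_n^2,\qquad
\sum_{i=1}^n\E\big|Y_i/\sqrt n\big|^{2+\zeta}\to0.
\end{equation}

\subsubsection{Approximation by Independent Indicators}

Let $B_i=\ind\{U_i\le p\}$ and $D_i=I_i-B_i$. The $D_i$ are exchangeable and independent of the
data. Both $I_i$ and $B_i$ compare $U_i$ with a threshold that does not depend on $i$, so the
nonzero $D_i$ all have the same sign. Hence $D_1D_2\ge0$ and, because $\sum_iB_i$ is binomial with
mean $n_1$,
\[
n\,\E[D_1^2]=\E\Big|\sum_iD_i\Big|=\E\Big|n_1-\sum_iB_i\Big|\le\sqrt{npq}.
\]
By \eqref{eq:Y}, $\sum_{i\ne j}\mu_i\mu_j=-\sum_i\mu_i^2\le0$. Therefore
\begin{equation}\label{eq:second}
\E\bigg[\Big(\frac1{\sqrt n}\sum_iD_iY_i\Big)^2\bigg]
=\E[D_1^2]\,s_n^2+\frac{\E[D_1D_2]}n\sum_{i\ne j}\mu_i\mu_j
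\le s_n^2\sqrt{\frac{pq}n}\to0.
\end{equation}
So $I_i$ may be replaced by $B_i$ in \eqref{eq:perm}.

\subsubsection{Limit of the Permutation Distribution}

Construct $\pi'$ and $B_i'$ in the same way from a second, independent set of uniforms. Then
\[
\begin{pmatrix}T_n^\pi\\T_n^{\pi'}\end{pmatrix}
=\sum_{i=1}^n\frac{Y_i}{pq\sqrt n}\begin{pmatrix}B_i-p\\B_i'-p\end{pmatrix}+o_p(1).
\]
The summands are independent. They have mean zero whatever the $\mu_i$ may be, because $Y_i$,
$B_i$ and $B_i'$ are independent and $\E[B_i]=\E[B_i']=p$. Their covariance matrices add up to
$s_n^2/(pq)$ times the identity matrix $\mathbf{I}_2$, and $s_n^2/(pq)\to\tau^2$. The $i$-th
summand has norm at most $\sqrt2\,|Y_i|/(pq\sqrt n)$, so the last part of \eqref{eq:Y} gives
Lyapunov's condition. Thus
\begin{equation}\label{eq:pair}
(T_n^\pi,T_n^{\pi'})\dto N(0,\tau^2\mathbf{I}_2),
\end{equation}
and Lemma \ref{lem:hoef} yields $\sup_t|\widehat R_{T_n}(t)-\Phi(t/\tau)|\pto0$.

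\subsubsection{Random Sample Sizes}\label{sec:random}

Each conclusion of the theorem can be expressed by statements $\E[G_n]\to c$ with $|G_n|\le1$. For
the first, $G_n$ is the supremum and $c=0$. For the second, $G_n$ is an arbitrary continuous
function, bounded by one, of the centered statistic.

Listing sample 1 first, with the order within each sample preserved, changes neither the statistic
nor its permutation distribution. Hence $\E[G_n\mid\Wn]=g_n(n_1)$, where $g_n(j)$ is the value of
$\E[G_n]$ in the nonrandom design with $n_1=j$. We have shown that $g_n(j_n)\to c$ whenever
$j_n/n\to\lambda$.

By Assumption \ref{as:samp}, there are $\varepsilon_n\to0$ with $\varepsilon_n\ge1/n$ and
$\PP\{|n_1/n-\lambda|>\varepsilon_n\}\to0$. Let $j_n$ maximize $|g_n(j)-c|$ subject to
$|j/n-\lambda|\le\varepsilon_n$. Then
\[
|\E[G_n]-c|\le|g_n(j_n)-c|+2\,\PP\{|n_1/n-\lambda|>\varepsilon_n\}\to0.
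\]
This proves Theorem \ref{th:1}. \qed

\subsection{Proof of Theorem \ref{th:2} - Limits With Studentization}

Start again with the nonrandom design. Assumption \ref{as:var} at $P_1$ and $P_2$ gives
$\widehat\sigma_n\pto\sigma$, so the second claim follows from Theorem \ref{th:1} and Slutsky's
lemma.

For the first claim, apply Lemma \ref{lem:dom} to the event in Assumption \ref{as:var}, with
$P=\Pb_n$ and $m=n_1,n_2$. Together with \eqref{eq:cont}, this shows that the variance estimate on
each permuted sample tends to $\xi^2(\Pb)$ in probability. Consequently
\[
(\widehat\sigma_n^\pi)^2\pto\xi^2(\Pb)\Big(\frac1\lambda+\frac1{1-\lambda}\Big)=\tau^2,
\]
and likewise for $\pi'$. By \eqref{eq:pair} and Slutsky's lemma,
$(S_n^\pi,S_n^{\pi'})\dto N(0,\mathbf{I}_2)$, and Lemma \ref{lem:hoef} applies.

The argument of Section \ref{sec:random} extends both claims, and the convergence
$\widehat\sigma_n\pto\sigma$, to random $\Wn$. \qed

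\subsection{Proof of Corollary \ref{cor} - Size and Power}

We have $S_n^{(k)}\le t$ if and only if $\widehat R_{S_n}(t)\ge k/n!$. Since $\Phi$ is strictly
increasing, Theorem \ref{th:2} gives $S_n^{(k^\pm)}\pto\pm z$. Under the null,
$S_n\dto N(0,1)$, and this limit has no mass at $\pm z$. Hence
\[
\PP\big\{\phi_n\ne\ind\{|S_n|>z\}\big\}\to0,
\]
and $\E[\phi_n]\to\alpha$. By the definition of contiguity, the same probability vanishes along
contiguous alternatives, which proves the last claim. If $\theta(P_1)\ne\theta(P_2)$, then
$nh\to\infty$, $\widehat\sigma_n\pto\sigma$ and Theorem \ref{th:2} give $|S_n|\pto\infty$, so
$\E[\phi_n]\to1$. \qed

\section{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}[Lyapunov]\label{lem:lyap}
For each $n$, let $L_{n,1},\dots,L_{n,k_n}$ be independent mean-zero random vectors of a fixed
dimension. If $\sum_i\V[L_{n,i}]\to\Sigma$ and $\sum_i\E\|L_{n,i}\|^{2+\zeta}\to0$ for some
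$\zeta>0$, then $\sum_iL_{n,i}\dto N(0,\Sigma)$. The matrix $\Sigma$ may be singular.
\end{lemma}

\begin{proof}
This is the usual special case of the Lindeberg--Feller theorem
\citep[Proposition 2.27]{vdv}.
\end{proof}

\begin{lemma}[\citealp{hoeffding}]\label{lem:hoef}
Let $\pi$ and $\pi'$ be uniform on $\mathbf{G}_n$, with $\pi$, $\pi'$ and the data mutually
independent. Suppose that $(A_n^\pi,A_n^{\pi'})$ converges in distribution to a pair of
independent variables with a common continuous distribution function $F$. Then
$\sup_t|\widehat R_{A_n}(t)-F(t)|\pto0$.
\end{lemma}

\begin{proof}
For each $t$,
\[
\E[\widehat R_{A_n}(t)]=\PP\{A_n^\pi\le t\}\to F(t),\qquad
\E[\widehat R_{A_n}(t)^2]=\PP\{A_n^\pi\le t,\ A_n^{\pi'}\le t\}\to F(t)^2.
\]
So $\widehat R_{A_n}(t)\to F(t)$ in mean square. Given $J\ge2$, choose $t_j$ with $F(t_j)=j/J$ for
$0<j<J$. By monotonicity,
\[
\sup_t|\widehat R_{A_n}(t)-F(t)|\le\max_{0<j<J}|\widehat R_{A_n}(t_j)-F(t_j)|+\frac1J
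=o_p(1)+\frac1J,
\]
and $J$ is arbitrary.
\end{proof}

\end{document}
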